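\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\oA}{\mathsf{A}}
\newcommand{\oM}{\mathsf{M}}
\newcommand{\oD}{\mathsf{D}}
\newcommand{\oS}{\mathsf{S}}
\newcommand{\vt}{\vartheta}

\title{Rates, limit laws and efficiency of histogram-based estimation in latent variable models for antibody response data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent variable models for antibody data can be fitted cheaply by minimising the $L_2$ distance between a histogram and the model density at the bin midpoints. For independent and identically distributed data, Giorgi and Wallin proved that this estimator is consistent if the parameter is identified and the bin width satisfies $h_n\to0$ and $nh_n\to\infty$. We show that, under their other assumptions, the last condition is unnecessary, the bins may depend on the data, and the fitted density has $L_2$ error $O_p(h_n+n^{-1/3})$. We then study their conditionally Gaussian model when the latent distribution is a Beta distribution or, more generally, an identifiable and regularly parameterised finite mixture of Beta or truncated Gaussian distributions. We prove that the bin probabilities identify all the parameters, with nonsingular information, at every bin width. For a compact parameter space and an interior true value, this leads to an expansion of the estimator as $h_n\to0$. Its leading bias is $h_n^2/12$ in the two variance parameters, so with Sturges' rule it converges only at rate $1/\log n$. Using exact bin probabilities gives the rate $n^{-1/2}$ for any data-dependent bins of equal and bounded width. One scoring step on the same counts then attains the efficiency of maximum likelihood on the unbinned data whenever $h_n\to0$, however slowly.
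\end{abstract}

\section{Introduction}

Antibody concentrations record past exposure to infection, and are commonly analysed by dividing a population into seronegative and seropositive groups. \citet{gw2025} replaced this division by a latent level of seroreactivity $T\in[0,1]$, along which the mean and variance of a Gaussian measurement change linearly. They have since extended the framework to pairs of antigens and to spatial data \citep{gw2026}. The likelihood contains one integral for each observation, so they proposed fitting the model to a histogram instead. In their simulations with $5000$ observations, this was about two hundred times faster than maximum likelihood estimation (MLE).

The theoretical support for the method is their Theorem 4.1. It states that the estimator converges in probability when the parameter is identified, the densities have square-integrable derivatives, and the bin width satisfies $h_n\to0$ and $nh_n\to\infty$. It gives no rate or limit law, and its proof treats the bins as non-random, although in practice they are computed from the sample range. Identification also needs further work, because identifiability of the latent family does not in general imply identifiability of the observed model (see Section~\ref{sec:ident}).

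Several parts of the problem have classical counterparts. Without binning, the estimator is the $L_2E$ of \citet{scott2001}, whose asymptotic normality under regularity conditions follows from \citet{basu1998}. The correction $h^2/12$ to a grouped variance is due to \citet{sheppard1898}, and \citet{lindley1950} derived the corresponding corrections for likelihood equations. \citet{menendez2001} showed that minimum divergence estimators based on a fixed number of sample quantiles are efficient for the grouped model, and that its information approaches the full information as the partition is refined. Such general limit theorems take identifiability and a nonsingular information or Hessian matrix as hypotheses.

Recent work on identifiability comes closer to the present model. \citet{nguyen2026} characterise the prescribed sets of means and variances on which a Gaussian mixing measure is determined by the full mixture density. \citet{dharmawan2026} prove identifiability for a related model with a single Beta weight and a conditional variance that is quadratic in that weight. They use a Laplace expansion of the moment generating function at the endpoint with the larger variance, and the same endpoint governs our argument. \citet{rasonyi2016} uses tail comparisons to identify location--scale families from quantised data. In our setting the support of the mixing measure is unknown, only bin probabilities are available, and we need nonsingular information as well as uniqueness.

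In this paper we strengthen the consistency theorem in two stages. First, for the criterion and the general class of densities in that theorem, we remove the condition $nh_n\to\infty$, allow data-dependent bins, and obtain a rate and almost sure convergence. Second, for the latent variable model with Beta-type latent densities, we show that binning destroys neither identifiability nor the rank of the information, whatever the bin width. This is the main technical step. On compact parameter spaces it gives finite-sample bounds and, at interior points, the limit law of the estimator and a modification that is asymptotically efficient with the same histogram. For a single Beta distribution, no identification or rank condition remains to be assumed.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:inference} defines the estimators and states the results. Section~\ref{sec:sim} compares the predicted bias with published simulations, and Section~\ref{sec:disc} discusses the implications and limitations. All proofs are in the Appendix.

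\section{The latent variable modelling framework}
\label{sec:model}

We parameterise the model of \citet{gw2025} by the variances $v_0=\sigma_0^2$ and $v_1=\sigma_1^2$:
\begin{equation}\label{eq:model}
Y\mid T=t\sim\mathcal N\bigl(\mu(t),v(t)\bigr),\qquad
\mu(t)=(1-t)\mu_0+t\mu_1,\qquad v(t)=(1-t)v_0+tv_1 .
\end{equation}
The latent state has density $g_T(t;\psi)$ on $(0,1)$, and $\vt=(\mu_0,\mu_1,v_0,v_1,\psi)$. Let $\phi_t$ and $\Phi_t$ be the density and distribution function in \eqref{eq:model}. Those of $Y$ are then
\begin{equation}\label{eq:marginal}
f_\vt(y)=\int_0^1\phi_t(y)g_T(t;\psi)\,dt,\qquad
F_\vt(y)=\int_0^1\Phi_t(y)g_T(t;\psi)\,dt .
\end{equation}
The main specifications for $T$ are a single $\mathrm{Beta}(\alpha,\beta)$ distribution and the mixture
\begin{equation}\label{eq:mix}
(1-\pi)\,\mathrm{Beta}(\alpha_1,\beta_1)+\pi\,\mathrm{Beta}(\alpha_2,\beta_2),
\qquad 0<\pi<1,\quad \alpha_1<1<\alpha_2,\quad \beta_2<1<\beta_1 .
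\end{equation}

A dot will denote the gradient in $\vt$, and a prime on $f$ the derivative in $y$. Let $e=(0,0,1,1,0)$, where the last zero stands for all the coordinates of $\psi$. Moving $\vt$ in the direction $e$ adds the same amount to every conditional variance. The heat equation for the Gaussian density therefore gives
\begin{equation}\label{eq:heat}
e^\top\dot f_\vt=\tfrac12f_\vt'' .
\end{equation}
This identity determines which parameters are affected by binning.

\section{Inference}
\label{sec:inference}

Let $Y_1,\dots,Y_n$ be independent with law $P$, density $f_0=f_{\vt_0}$ and distribution function $F_0$, where $\vt_0$ belongs to a parameter space $\Theta$. Write $\Pn$ for the empirical measure, $F_n$ for its distribution function, $\Gn=\sqrt n(\Pn-P)$, and $K_n=\sup_y|F_n(y)-F_0(y)|$.

The histogram has breakpoints $b_j=a+jh$, $j\in\mathbb Z$. Bin $B_j$ lies between $b_{j-1}$ and $b_j$, has midpoint $m_j$, and contains $n_j$ observations. Each breakpoint may be assigned to either adjacent bin. The origin $a=a_n$ and the width $h=h_n>0$ may be any measurable functions of the data. For $y\in B_j$, define
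\[
\widehat f_n(y)=\frac{n_j}{nh},\qquad \oM u(y)=u(m_j),\qquad \oA u(y)=\frac1h\int_{B_j}u .
\]
Let $I_n$ be an interval that consists of whole bins and contains all the observations. We consider measurable minimisers
\[
\widehat\vt_n\in\arg\min_{\vt\in\Theta}\int_{I_n}(\widehat f_n-\oM f_\vt)^2,
\qquad
\widetilde\vt_n\in\arg\min_{\vt\in\Theta}\int_{I_n}(\widehat f_n-\oA f_\vt)^2 .
\]
The first is the estimator of \citet{gw2025}. Their theorem concerns the integral over the whole support, here $I_n=\R$, while their implementation uses the bins that cover the data. The second uses the exact bin probabilities $p_j(\vt)=F_\vt(b_j)-F_\vt(b_{j-1})$. By \eqref{eq:marginal}, evaluating the two criteria on $J$ bins takes $J$ and $J+1$ one-dimensional integrals, respectively.

We also apply the classical one-step correction \citep[Section 5.7]{vdv1998} to the counts:
\begin{equation}\label{eq:onestep}
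\check\vt_n=\widetilde\vt_n+\Bigl(\sum_jn_js_js_j^\top\Bigr)^{-1}\sum_jn_js_j,
\qquad s_j=\frac{\dot p_j(\widetilde\vt_n)}{p_j(\widetilde\vt_n)} .
\end{equation}
If the matrix is singular, we put $\check\vt_n=\widetilde\vt_n$.

\subsection{Consistency and rate of the histogram-based $L_2$ estimators}

In this subsection $\{f_\vt\}$ is any family of densities on $\R$ for which the minimisers exist. We begin by recalling the conditions of \citet{gw2025}.

\begin{assumption}\leavevmode
\begin{enumerate}[label=\textbf{A\arabic*.},leftmargin=3em]
\item \textbf{Compactness.} $\Theta\subset\R^p$ is compact.
\item \textbf{Identification.} $\inf\{\|f_\vt-f_0\|_2:\vt\in\Theta,\ |\vt-\vt_0|\ge\varepsilon\}>0$ for every $\varepsilon>0$.
\item \textbf{Regularity.} $f_\vt(y)$ is jointly measurable and $\sup_\Theta\|f_\vt\|_2<\infty$.
\item \textbf{Histogram regime.} $h_n\to0$ and $nh_n\to\infty$.
\item \textbf{Smoothness.} Each $f_\vt$ is absolutely continuous, and $L=\sup_\Theta\|f_\vt'\|_2<\infty$.
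\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:general}
Assume A3 and A5, let $I_n=\R$, and let $\bar\vt_n$ be either $\widehat\vt_n$ or $\widetilde\vt_n$. There are a universal constant $C$ and a random variable $\xi_n$, not depending on the bins, such that
\[
\|f_{\bar\vt_n}-f_0\|_2^2\le CL^2h^2+\xi_n\quad\text{for all }(a,h),
\qquad \E\xi_n\le C(L/n)^{2/3}.
\]
If A2 also holds and $h_n\to0$ almost surely, then $\bar\vt_n\to\vt_0$ almost surely. The same implication holds for convergence in probability.
\end{theorem}

The proof is in Appendix~\ref{app:general}. The condition $nh_n\to\infty$ makes the histogram itself converge in $L_2$ \citep{fd1981}. The estimator does not need it, because it only uses integrals of the histogram against discretised smooth functions.

\subsection{Identification of the latent variable model from binned data}
\label{sec:ident}

Lemma B.1 of \citet{gw2025} deduces A2 for model \eqref{eq:model} from continuity and identifiability of $g_T$ and the ordering $\mu_0<\mu_1$. These conditions are not sufficient. The family $g_T(t;\psi)=6\psi^{-3}t(\psi-t)_+$, $\psi\in[1/2,1]$, satisfies them, but the law of $Y$ then depends only on $\mu_0$, $v_0$, $\psi(\mu_1-\mu_0)$ and $\psi(v_1-v_0)$. We use the following conditions instead.

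\begin{assumption}
Let $\Psi$ be an open subset of a Euclidean space, and let $\mathcal O$ be the set of $\vt$ with $\mu_0<\mu_1$, $v_0>0$, $v_1>0$ and $\psi\in\Psi$.
\begin{enumerate}[label=\textbf{B\arabic*.},leftmargin=3em]
\item \textbf{Compactness.} $\Theta$ is a compact subset of $\mathcal O$.
\item \textbf{Beta-type latent density.} The latent density is a finite sum
\[
g_T(t;\psi)=\sum_kt^{\alpha_k(\psi)-1}(1-t)^{\beta_k(\psi)-1}A_k(t;\psi).
\]
The $\alpha_k$ and $\beta_k$ are positive and real-analytic on $\Psi$. The $A_k$ are positive and real-analytic on a neighbourhood of $[0,1]\times\Psi$.
\item \textbf{Latent identification.} The map $\psi\mapsto g_T(\cdot;\psi)$ is injective, and at each $\psi$ its first partial derivatives are linearly independent functions of $t$.
\end{enumerate}
\end{assumption}

Condition B2 covers finite mixtures, with positive weights, of Beta and truncated Gaussian densities. Condition B3 would be needed for regular estimation even if $T$ were observed. Appendix~\ref{app:verify} verifies B2 and B3 for the whole Beta family, and for the mixture \eqref{eq:mix} when $(\alpha_2-\alpha_1,\beta_1-\beta_2)\notin\{(1,2),(2,1)\}$.

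\begin{theorem}\label{thm:ident}
Consider model \eqref{eq:model} under B2. Let $\mathcal B\subset\R$ meet every interval of some fixed length, and let $\vt,\vt^\circ\in\mathcal O$.
\begin{enumerate}[label=(\roman*)]
\item If $F_\vt=F_{\vt^\circ}$ on $\mathcal B$, then $\vt$ and $\vt^\circ$ have the same $(\mu_0,\mu_1,v_0,v_1)$ and the same latent density.
\item If $z^\top\dot F_\vt=0$ on $\mathcal B$, then the first four coordinates of $z$ vanish, and its remaining part $z_\psi$ satisfies $z_\psi^\top\nabla_\psi g_T(\cdot;\psi)=0$.
\end{enumerate}
Hence, for any $a$ and any $h>0$, the probabilities $(p_j(\vt))_{j\in\mathbb Z}$ identify $\vt$ and have nonsingular Fisher information throughout $\mathcal O$ if and only if B3 holds.
\end{theorem}

The proof is in Appendix~\ref{app:ident}. The points $(\mu(t),v(t))$ form a line segment. When $v_0\ne v_1$, the leading behaviour of the tails locates one end of it, and a relative asymmetry of order $1/|y|$ between the two tails gives its direction. A sign argument and analytic continuation then recover the latent density and the other end.

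\subsection{Finite-sample bounds, limit laws and efficiency}

With $\dot f$, $p_j$ and $\dot p_j$ evaluated at $\vt_0$, define the scores $s=\dot f/f_0$ and $s_{a,h}=\oA\dot f/\oA f_0$, and the matrices
\[
V=\int\dot f\dot f^\top,\qquad \mathcal I=\int\frac{\dot f\dot f^\top}{f_0},\qquad
V_{a,h}=\sum_j\frac{\dot p_j\dot p_j^\top}{h},\qquad
\mathcal I_{a,h}=\sum_j\frac{\dot p_j\dot p_j^\top}{p_j}.
\]

\begin{theorem}\label{thm:main}
Consider model \eqref{eq:model} under B1--B3, and fix any $H<\infty$.
\begin{enumerate}[label=(\alph*)]
\item There is a constant $C$, depending only on the latent family, $\Theta$ and $H$, such that for every $\vt_0\in\Theta$, every data set and all bins with $h\le H$,
\[
|\widehat\vt_n-\vt_0|\le C(K_n+h^2),\qquad |\widetilde\vt_n-\vt_0|\le CK_n .
\]
\end{enumerate}
Suppose further that $\vt_0$ is interior to $\Theta$ and that $h_n\le H$ with probability tending to one. Then the four matrices above are positive definite, uniformly in $a$ and $h\le H$, and the following hold.
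\begin{enumerate}[label=(\alph*),start=2]
\item If $h_n\xrightarrow{p}0$, then
\[
\widehat\vt_n=\vt_0+\frac{h_n^2}{12}\,e+h_n^4\zeta+\frac1{\sqrt n}V^{-1}\Gn\dot f+o_p\bigl(h_n^4+n^{-1/2}\bigr),
\qquad \zeta=-\frac{V^{-1}}{2880}\int f_0^{(4)}\dot f\ne0 .
\]
\item We have $\sqrt n(\widetilde\vt_n-\vt_0)=V_{a_n,h_n}^{-1}\Gn(\oA\dot f)+o_p(1)$. If $h_n\xrightarrow{p}0$, the limit law is $\mathcal N(0,\Sigma)$, where $\Sigma=V^{-1}\mathrm{Cov}\{\dot f(Y)\}V^{-1}$.
\item We have $\sqrt n(\check\vt_n-\vt_0)=\mathcal I_{a_n,h_n}^{-1}\Gn s_{a_n,h_n}+o_p(1)$. For fixed bins, the limit law is $\mathcal N(0,\mathcal I_{a,h}^{-1})$. If $h_n\xrightarrow{p}0$, then
\[
\sqrt n(\check\vt_n-\vt_0)=\mathcal I^{-1}\Gn s+o_p(1)\xrightarrow{d}\mathcal N(0,\mathcal I^{-1}).
\]
In both cases $n^{-1}\sum_jn_js_js_j^\top$ consistently estimates the inverse of the limiting covariance.
\end{enumerate}
\end{theorem}

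The inequality $\Pr(K_n>x/\sqrt n)\le2\exp(-2x^2)$ of \citet{massart1990} turns (a) into a sub-Gaussian bound that is uniform over $\Theta$ and over the bins. Since (a) holds for every data set, replacing a fraction $\varepsilon$ of the observations by arbitrary values increases the bounds by at most $C\varepsilon$, provided that $h\le H$ still holds. This is robustness of the kind studied by \citet{donoho1988}. Part (d) says that the counts alone attain the information bound of the unbinned sample, however slowly the bins shrink.

The theorem also determines how the bins must be chosen if the midpoint criterion is retained.

\begin{corollary}\label{cor:bins}
Assume B1--B3 and let $\vt_0$ be interior to $\Theta$.
\begin{enumerate}[label=(\roman*)]
\item There is $H_0>0$ such that, among binning rules with $h_n\le H_0$, the estimator $\widehat\vt_n$ is consistent if and only if $h_n\xrightarrow{p}0$.
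\item Let $h_n\to0$ be non-random. Then $\widehat\vt_n$ is $\sqrt n$-consistent if and only if $nh_n^4=O(1)$. The corrected estimator $\widehat\vt_n-h_n^2e/12$ is $\sqrt n$-consistent if and only if $nh_n^8=O(1)$.
\item Under Sturges' rule, $h_n=(\max_iY_i-\min_iY_i)/\lceil1+\log_2n\rceil$,
\[
(\log n)(\widehat\vt_n-\vt_0)\xrightarrow{p}\tfrac23(\log2)^2\max(v_0,v_1)\,e,
\qquad
\sqrt n(\check\vt_n-\vt_0)\xrightarrow{d}\mathcal N(0,\mathcal I^{-1}).
\]
\end{enumerate}
\end{corollary}

Theorem~\ref{thm:main} and Corollary~\ref{cor:bins} are proved in Appendix~\ref{app:main}.

\section{Comparison with a published simulation study}
\label{sec:sim}

We have not run new simulations, but Table 1 of \citet{gw2025} allows an informal check of Theorem~\ref{thm:main}(b). Their bimodal scenario has $(\mu_0,\mu_1,\sigma_0,\sigma_1)=(-3.5,1.5,0.7,0.2)$ and uses $14$ bins at $n=5000$. Approximating the sample range by $[\mu_0-3\sigma_0,\mu_1+3\sigma_1]$ gives $h\approx0.55$ and $h^2/12\approx0.025$. The leading term then predicts biases of $0.018$ for $\sigma_0$, $0.055$ for $\sigma_1$, and zero for the other parameters. The reported median biases of the $L_2$ estimator are $0.015$ and $0.061$, and at most $0.007$ in absolute value for the other four parameters. For MLE, all six are at most $0.002$ in absolute value.

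\section{Discussion}
\label{sec:disc}

Under B1--B3 and with shrinking bins, the asymptotic gap between the histogram-based estimator and MLE has two sources. The midpoint rule inflates both variance parameters by about $h^2/12$, and the unweighted criterion has covariance $\Sigma$ in place of $\mathcal I^{-1}$. Exact bin probabilities remove the first, and the update \eqref{eq:onestep} removes the second. \citet{gw2025} recommend refining the $L_2$ fit by MLE, which needs $n$ integrals for each likelihood evaluation. Our results give the same first-order accuracy with $O(\log n)$ integrals for each evaluation, together with standard errors that do not require a bootstrap.

The results have limitations. The constant in Theorem~\ref{thm:main}(a) comes from a compactness argument and may be very large, particularly for wide bins. Nonsingular information does not guarantee accurate estimates in moderate samples, and in some of the published scenarios MLE is itself substantially biased at $n=5000$. We have also treated the integrals in \eqref{eq:marginal} as exact. Latent distributions with atoms and models with age-dependent parameters are not covered, and are natural subjects for further work.

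\appendix

\section{Proof of Theorem~\ref{thm:general}}
\label{app:general}

Throughout the Appendix, $c$ and $C$ are positive constants whose values may change between occurrences.

\begin{proof}
For $\tau>0$, let $w_\tau(x)$ be the supremum of $|(\Pn-P)(J)|$ over intervals $J\subset[x-\tau,x+\tau]$, and put $\omega(\tau)=\|w_\tau\|_2$. Covering a window by $\lceil h/\tau\rceil$ windows of half-width $\tau$ shows that $\omega(h)\le(1+h/\tau)\omega(\tau)$.

\emph{Step 1: the empirical term.} Let $u\in L_2$ be absolutely continuous with $u'\in L_2$, and let $\rho$ be nondecreasing with $|\rho(y)-y|\le\eta$. Then
\[
u(\rho(y))-u(y)=\int u'(x)\bigl[1\{x<\rho(y)\}-1\{x<y\}\bigr]dx .
\]
As a function of $y$, the bracket is, up to sign, the indicator of an interval inside $[x-\eta,x+\eta]$. By Fubini's theorem and the Cauchy--Schwarz inequality,
\[
|(\Pn-P)(u\circ\rho-u)|\le\|u'\|_2\,\omega(\eta).
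\]

Let $\oD$ be $\oM$ or $\oA$, and let $m(y)$ be the midpoint of the bin containing $y$. The function $\oD u$ is an average of the functions $u(m(\cdot)+hx)$ over $|x|\le1/2$, and for these we can take $\eta=h$. The moving average $u_\tau(y)=(2\tau)^{-1}\int_{-\tau}^\tau u(y+x)\,dx$ is an average of the same kind with $\eta=\tau$. Fubini's theorem also gives $|(\Pn-P)u_\tau|\le\|u\|_2\,\omega(\tau)/(2\tau)$. Writing $\oD u=(\oD u-u)+(u-u_\tau)+u_\tau$, we obtain
\begin{equation}\label{eq:emp}
|(\Pn-P)\oD u|\le\Bigl\{\Bigl(2+\frac h\tau\Bigr)\|u'\|_2+\frac{\|u\|_2}{2\tau}\Bigr\}\omega(\tau).
\end{equation}

\emph{Step 2: the minimising property.} The oscillation of $u$ on $B_j$ is at most $(h\int_{B_j}u'^2)^{1/2}$. Hence
\begin{equation}\label{eq:approx}
\|\oD u-u\|_2\le h\|u'\|_2,\qquad \|\oA u-\oM u\|_2\le h\|u'\|_2 .
\end{equation}
Take $u=f_{\bar\vt_n}-f_0$, so that $\|u'\|_2\le2L$. Comparing the criterion at $\bar\vt_n$ and at $\vt_0$ gives
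\[
\|\oD u\|_2^2\le2\int(\widehat f_n-\oD f_0)\,\oD u
=2(\Pn-P)\oD u+2\int(\oA f_0-\oD f_0)\,\oD u .
\]
With $\omega=\omega(\tau)$, \eqref{eq:emp} and \eqref{eq:approx} bound the right side by
\[
4L(2+h/\tau)\omega+(\|\oD u\|_2+2Lh)\,\omega/\tau+2Lh\|\oD u\|_2 .
\]
Solving this quadratic inequality and using \eqref{eq:approx} again, we find that for all $a$, $h$ and $\tau$,
\begin{equation}\label{eq:genbound}
\|u\|_2^2\le C\bigl\{L^2h^2+L\omega(\tau)+\omega(\tau)^2/\tau^2\bigr\}.
\end{equation}

\emph{Step 3: the size of $\omega$.} Suppose that the window $[x-\tau,x+\tau]$ has probability $\pi(x)$ and contains $N$ observations. Then $w_\tau(x)\le2NK^*/n+|N/n-\pi(x)|$, where $K^*$ is the Kolmogorov distance between the empirical law of those observations and their conditional law. Massart's inequality gives $\E(K^{*2}\mid N)\le1/N$ for $N\ge1$. Thus $\E w_\tau(x)^2\le10\pi(x)/n$, and integration gives $\E\omega(\tau)^2\le20\tau/n$. Taking $\tau=(nL^2)^{-1/3}$ in \eqref{eq:genbound} proves the first assertion.

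Finally, $w_1\le2K_n$ and $\int w_1\le4$, so $\omega(1)^2\le8K_n\to0$ almost surely. The consistency statements follow from \eqref{eq:genbound} with $\tau=1$ and from A2.
\end{proof}

\section{Proof of Theorem~\ref{thm:ident}}
\label{app:ident}

Write $g=g_T(\cdot;\psi)$ and $\ell(t)=1+|\log t|+|\log(1-t)|$. Since the $A_k$ are positive, B2 implies that, locally uniformly in $\psi$,
\begin{equation}\label{eq:gbounds}
|\partial g|\le C\ell^k g,\qquad g(t)\le C\{t(1-t)\}^{c-1},
\end{equation}
for every derivative $\partial$ of order $k$ in $\psi$. We may therefore differentiate under the integrals in \eqref{eq:marginal}. Moreover, $g(t)\sim c_0t^{\alpha-1}$ as $t\to0$ and $g(t)\sim c_1(1-t)^{\beta-1}$ as $t\to1$, where $\alpha=\min_k\alpha_k$, $\beta=\min_k\beta_k$ and $c_0,c_1>0$.

Exchanging the two endpoints and replacing $T$ by $1-T$ preserves the law of $Y$ and the form in B2. In this section we relabel each parameter in this way, if necessary, so that
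\[
\text{either}\quad v_0>v_1,\qquad\text{or}\quad v_0=v_1\ \text{ and }\ \mu_0<\mu_1 .
\]
Two specifications that agree after relabelling also agreed before it, since both then had $\mu_0<\mu_1$.

Let $\mathcal E$ be the space of real-analytic functions on $(0,1)$ that, near $0$, are finite sums of terms $t^\gamma\{U_1(t)+U_2(t)\log t\}$, with $\gamma$ real and $U_1,U_2$ analytic at $0$. Every nonzero member of $\mathcal E$ has one strict sign on some interval $(0,\eta)$. To see this, combine the terms whose exponents differ by integers. At least one of the resulting terms is nonzero, by analyticity. The nonzero terms have different orders at $0$, so one of them dominates.

\begin{lemma}\label{lem:sign}
Extend $\mu(t)$ and $v(t)$ linearly to $[0,\kappa]$, where $\kappa\ge1$ and $v(\kappa)>0$. Let $d$ be integrable on $(0,\kappa)$ and have one strict sign on some $(0,\eta)$. Then $\int_0^\kappa\Phi_t(y)d(t)\,dt$ and $\int_0^\kappa\partial_t\Phi_t(y)d(t)\,dt$ are nonzero for all sufficiently negative $y$.
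\end{lemma}

\begin{proof}
We have
\[
\partial_t\Phi_t(y)=-\phi_t(y)\Bigl\{\mu_1-\mu_0+(v_1-v_0)\frac{y-\mu(t)}{2v(t)}\Bigr\}.
\]
By this formula and Mills' ratio, for sufficiently negative $y$ each of the two kernels has constant sign in $t$, and absolute value between $c|y|^{-1}\phi_t(y)$ and $C|y|\phi_t(y)$. Our labelling ensures that $\sup_{t\ge\eta}\phi_t(y)/\inf_{t\le\eta/2}\phi_t(y)\le\exp(-c|y|)$ for such $y$. The integral over $(0,\eta)$ therefore dominates the rest.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ident}]
Let $\mathcal B$ meet every interval of length $H$.

\emph{Step 1: the tails.} By Mills' ratio, as $|y|\to\infty$ and uniformly in $t\in[0,1]$,
\begin{equation}\label{eq:mills}
\Phi_t(y)-1\{y>0\}=-\frac{v(t)\phi_t(y)}{y-\mu(t)}\{1+O(y^{-2})\}
=-\frac{v_0\,\phi_t(y)}{y-\mu_0}\{1+O(t+y^{-2})\}.
\end{equation}
We also use Laplace's method in the following form. If $w$ is smooth with $w(0)=0$ and $w'>0$ on $[0,1]$, and $\rho$ is positive and continuous there, then for $k\ge0$,
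\begin{equation}\label{eq:laplace}
\int_0^1t^k\exp\{-\tau w(t)\}\rho(t)g(t)\,dt\sim\frac{c_0\rho(0)\Gamma(\alpha+k)}{\{\tau w'(0)\}^{\alpha+k}}\qquad(\tau\to\infty).
\end{equation}
Inserting $\ell(t)$ multiplies the integral by $O(\log\tau)$. Both statements follow by rescaling $t$ by $\tau$ on $(0,1/2)$, the rest of the integral being exponentially small.

Write $\E^y$ for expectation given $Y=y$, and put $S(y)=|F_\vt(y)-1\{y>0\}|$. If $v_0=v_1$, apply \eqref{eq:laplace} to $\phi_t/\phi_0$, with $w(t)=t$ and $\tau=(\mu_1-\mu_0)(\mu_0-y)/v_0$. As $y\to-\infty$, this gives
\begin{equation}\label{eq:crude}
\E^yT\to0,\qquad \E^y\ell(T)=O(\log|y|),\qquad
\log S(y)=-\frac{(y-\mu_0)^2}{2v_0}+O(\log|y|).
\end{equation}
As $y\to+\infty$, the same holds with $1-T$ and $\mu_1$ in place of $T$ and $\mu_0$.

If $v_0>v_1$, write $\mu(t)=m+\lambda v(t)$, where $\lambda=(\mu_1-\mu_0)/(v_1-v_0)$. This exhibits $Y$ as a normal variance--mean mixture \citep{bks1982}. With $x=y-m$ and $r=|x|$, expanding the square gives
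\[
\phi_t(y)=\phi_0(y)\exp\{-r^2w(t)\}\rho(t),\qquad w(t)=\frac1{2v(t)}-\frac1{2v_0},
\]
where $\rho(t)=\{v_0/v(t)\}^{1/2}\exp[\lambda^2\{v_0-v(t)\}/2]$. Thus $\E^y$ depends on $y$ only through $r$, and we denote it by $\E_r$. By \eqref{eq:laplace},
\begin{equation}\label{eq:moments}
\E_rT\sim\frac{\alpha}{w'(0)r^2},\qquad \E_rT^k=O(r^{-2k}),\qquad \E_r\{T^k\ell(T)\}=O(r^{-2k}\log r).
\end{equation}
Let $\Lambda(r)=\log\int_0^1\exp(-r^2w)\rho g\,dt$. Then $\Lambda(r)=-2\alpha\log r+O(1)$ and $\Lambda'(r)=-2r\,\E_rw(T)\sim-2\alpha/r$. From \eqref{eq:mills} and \eqref{eq:moments},
\begin{equation}\label{eq:fine}
\log S(y)=\log\frac{v_0\,\phi_0(y)}{|y-\mu_0|}+\Lambda(|y-m|)+O(y^{-2}).
\end{equation}
In particular, \eqref{eq:crude} now holds in both tails.

\emph{Step 2: proof of (i).} A superscript $\circ$ marks quantities belonging to $\vt^\circ$. The quadratic in \eqref{eq:crude} is determined in each tail by the values on $\mathcal B$. The two tails give different quadratics exactly when $v_0=v_1$. So either both parameters have equal endpoint variances and share $(\mu_0,\mu_1,v_0,v_1)$, or both have unequal endpoint variances and share $(\mu_0,v_0)$.

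In the second case, \eqref{eq:fine} gives $\Lambda(|y-m|)=\Lambda^\circ(|y-m^\circ|)+O(y^{-2})$ on $\mathcal B$. Hence $\alpha=\alpha^\circ$, and $D=\Lambda-\Lambda^\circ$ satisfies $D'(r)=o(1/r)$. For large $r$, choose $r_+,r_-\in[r,r+H]$ with $m\pm r_\pm\in\mathcal B$. Then
\[
D(r_\pm)=\Lambda^\circ\bigl(r_\pm\pm(m-m^\circ)\bigr)-\Lambda^\circ(r_\pm)+O(r^{-2})
=\mp\frac{2\alpha(m-m^\circ)}r+o(1/r).
\]
Since $D(r_+)-D(r_-)=o(1/r)$, we have $m=m^\circ$, and therefore $\lambda=\lambda^\circ$.

In both cases the two segments start at the same point and have the same direction. After exchanging $\vt$ and $\vt^\circ$ if necessary, $\Phi^\circ_t=\Phi_{\kappa t}$ for some $\kappa\ge1$. The function
\[
d(t)=g(t)1\{t<1\}-\kappa^{-1}g^\circ(t/\kappa),\qquad 0<t<\kappa,
\]
satisfies $\int_0^\kappa\Phi_t(y)d(t)\,dt=0$ on $\mathcal B$. Its restriction to $(0,1)$ belongs to $\mathcal E$, so it vanishes there by Lemma~\ref{lem:sign}. Integrating over $(0,1)$ gives $\int_0^{1/\kappa}g^\circ=1$. As $g^\circ$ is positive, $\kappa=1$ and $g=g^\circ$.

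\emph{Step 3: proof of (ii).} In this step a dot denotes the derivative in the direction $z$. Put $q=\dot g/g$, so that $|q|\le C\ell$ and $\int\dot g=0$. We have
\begin{equation}\label{eq:Fdot}
\dot F(y)=-\int_0^1\Bigl\{\dot\mu(t)+\dot v(t)\frac{y-\mu(t)}{2v(t)}\Bigr\}\phi_t(y)g(t)\,dt+\int_0^1\Phi_t(y)\dot g(t)\,dt .
\end{equation}
In the last integral we may subtract $1\{y>0\}$ from $\Phi_t(y)$. Dividing by $-f_\vt(y)$ and using \eqref{eq:mills}, we obtain, for $y\in\mathcal B$ with $|y|\to\infty$,
\begin{equation}\label{eq:tangent}
\E^y\Bigl[\dot\mu(T)+\dot v(T)\frac{y-\mu(T)}{2v(T)}+\frac{v_0\,q(T)}{y-\mu_0}\{1+O(T+y^{-2})\}\Bigr]=0 .
\end{equation}
The third term has expectation $O(|y|^{-1}\log|y|)$.

If $v_0=v_1$, the terms of order $y$ in the two tails give $\dot v_0=\dot v_1=0$. The terms of order one then give $\dot\mu_0=\dot\mu_1=0$.

If $v_0>v_1$, the term of order $y$ gives $\dot v_0=0$. By \eqref{eq:moments}, the second term is then $O(1/|y|)$, and so $\dot\mu_0=0$. Thus $\dot\mu(t)=\dot\mu_1t$ and $\dot v(t)=\dot v_1t$. Multiply \eqref{eq:tangent} by $y-\mu_0=x-\lambda v_0$, and substitute $y-\mu(T)=x-\lambda v(T)$. Since $v_0\E_r\{T/v(T)\}=\E_rT+O(r^{-4})$, the result is
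\begin{equation}\label{eq:odd}
\Xi(r)+(\dot\mu_1-\lambda\dot v_1)\,x\,\E_rT=O(r^{-2}\log r),
\qquad \Xi(r)=r^2\dot v_1\,\E_r\frac{T}{2v(T)}+v_0\,\E_rq(T).
\end{equation}
Put $\chi_0=\alpha(\dot\mu_1-\lambda\dot v_1)/w'(0)$. Then \eqref{eq:odd} says that $\Xi(r)=\mp\chi_0/r+o(1/r)$ along the values of $r$ with $m\pm r\in\mathcal B$.

To compare the two tails we interpolate. For a function $u$ of $T$,
\[
\frac d{dr}\E_ru=-2r\{\E_r(uw)-\E_ru\,\E_rw\}.
\]
Applying this twice, with $0\le w(t)\le Ct$ and \eqref{eq:moments}, gives $\Xi''(r)=O(r^{-2}\log r)$. Linear interpolation of $\Xi$ across a bounded gap therefore has error $o(1/r)$. Hence both $\Xi(r)=-\chi_0/r+o(1/r)$ and $\Xi(r)=\chi_0/r+o(1/r)$ hold as $r\to\infty$ through all real values. It follows that $\chi_0=0$, that is, $\dot\mu_1=\lambda\dot v_1$.

In both cases we have shown that $(\dot\mu(t),\dot v(t))=\chi t\,(\mu_1-\mu_0,v_1-v_0)$ for some constant $\chi$. Integrating the last term of \eqref{eq:Fdot} by parts gives
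\[
\dot F(y)=\int_0^1d(t)\,\partial_t\Phi_t(y)\,dt,\qquad d(t)=\chi tg(t)-\int_0^t\dot g .
\]
Here $d(0+)=0$ and $d'\in\mathcal E$. If $d$ were not identically zero, it would have one strict sign near $0$, contradicting Lemma~\ref{lem:sign}. Therefore, as $t\to1$,
\[
\chi tg(t)=-\int_t^1\dot g=O\{(1-t)^\beta\ell(t)\}=o\{g(t)\}.
\]
So $\chi=0$ and $\dot g=0$, which proves (ii).

For the last assertion, take $\mathcal B=a+h\mathbb Z$. The $p_j$ and their gradients determine $F_\vt$ and its gradient on $\mathcal B$, so B3 is sufficient. It is necessary because the $p_j$ depend on $\psi$ only through $g$, and do so linearly.
\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:bins}}
\label{app:main}

We assume B1--B3 and $h\le H$ throughout, and first establish three lemmas.

\begin{lemma}\label{lem:env}
For each partial derivative $\partial$ in $(y,\vt)$, of any order, there is an $N$ such that, uniformly on compact subsets of $\mathcal O$,
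\[
|\partial f_\vt(y)|\le C(1+|y|)^Nf_\vt(y)\le C\exp(-cy^2).
\]
Each derivative in $y$ of $f_\vt-f_{\vt^\circ}$, including that of order zero, is bounded by $C|\vt-\vt^\circ|\exp(-cy^2)$ for $\vt,\vt^\circ\in\Theta$.
\end{lemma}

\begin{proof}
Each derivative of $\phi_t(y)$ is bounded by a polynomial in $|y|$ times $\phi_t(y)$. By \eqref{eq:gbounds}, it remains to bound $\int\phi_t\ell^kg\,dt$. Splitting the integral according to whether $\ell\le x$ bounds it by $x^kf_\vt(y)+C\exp(-cx)$. Since $f_\vt(y)\ge\exp\{-C(1+y^2)\}$, taking $x$ to be a large multiple of $1+y^2$ proves the first inequality. The second follows from the Gaussian decay of $\phi_t$. The last claim follows from the mean value theorem for nearby parameters, and from the triangle inequality otherwise.
\end{proof}

\begin{lemma}\label{lem:stable}
There is $c>0$ such that $\|\oA(f_\vt-f_{\vt^\circ})\|_2\ge c|\vt-\vt^\circ|$ for all $\vt,\vt^\circ\in\Theta$, all $a$ and all $h\le H$.
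\end{lemma}

\begin{proof}
Otherwise there are $\vt_k\ne\vt_k^\circ$ and bins with $0\le a_k\le h_k\le H$ such that $\|\oA_ku_k\|_2\to0$, where $u_k=(f_{\vt_k}-f_{\vt_k^\circ})/|\vt_k-\vt_k^\circ|$. Along a subsequence, $(\vt_k,\vt_k^\circ,a_k,h_k)\to(\vt,\vt^\circ,a,h)$ and $(\vt_k-\vt_k^\circ)/|\vt_k-\vt_k^\circ|\to z$. By Lemma~\ref{lem:env}, $u_k\to u$ in $L_2$. Here $u=(f_\vt-f_{\vt^\circ})/|\vt-\vt^\circ|$ if $\vt\ne\vt^\circ$, and $u=z^\top\dot f_\vt$ otherwise.

Each $\oA_k$ is a contraction, so $\|\oA_ku\|_2\to0$. Almost everywhere, $\oA_ku$ tends to $\oA u$ if $h>0$, and to $u$ if $h=0$. By Fatou's lemma this limit is zero. In either case $\int_{-\infty}^yu$ vanishes on a lattice, which contradicts Theorem~\ref{thm:ident} and B3.
\end{proof}

Let $\oS u=\oA(uf_0)/\oA f_0$ be the $P$-weighted bin average of $u$.

\begin{lemma}\label{lem:donsker}
Fix $C$ and $N$, and let $\mathcal U$ be the set of continuously differentiable $u$ with $|u|+|u'|\le C(1+|y|)^N$. Let $\mathcal F$ consist of the functions $u$, $\oM u$, $\oA u$ and $\oS u$, for $u\in\mathcal U$ and all bins with $h\le H$, together with their pairwise products. Then $\mathcal F$ is $P$-Donsker. Moreover, $\oM u$, $\oA u$ and $\oS u$ are within $O(h)$ of $u$ in $L_2(P)$, uniformly over $u\in\mathcal U$ and $a$.
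\end{lemma}

\begin{proof}
On each bin, each of the three step functions equals a value taken by $u$ on the closure of that bin. Thus it differs from $u$ by $O\{h(1+|y|)^N\}$, which proves the last claim. Also, its variation on $[k,k+1]$ is $O\{(1+|k|)^N\}$. With $W(y)=(1+|y|)^{2N+2}$, the members of $\mathcal F$ divided by $W$ therefore have uniformly bounded supremum norm and total variation. Each is a difference of two uniformly bounded monotone functions.

For every probability measure $Q$, the monotone functions with values in $[0,1]$ have $L_2(Q)$ bracketing entropy $O(1/\varepsilon)$ \citep[Theorem 2.7.5]{vw1996}. Take $dQ$ proportional to $W^2dP$, and multiply the brackets by $W$. This shows that $\mathcal F$ has a finite bracketing integral in $L_2(P)$, which implies the Donsker property \citep[Theorem 19.5]{vdv1998}.
\end{proof}

Consequently $\sup_{\mathcal F}|\Gn u|=O_p(1)$. Also, $\Gn(u_n-u)=o_p(1)$ whenever random $u_n\in\mathcal F$ tend to $u\in\mathcal F$ in $L_2(P)$, in probability \citep[Lemma 19.24]{vdv1998}. These two facts allow the bins to depend on the data.

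\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part (a).} Let $\oD$ be $\oM$ or $\oA$, with corresponding estimator $\bar\vt_n$. Put $\delta=|\bar\vt_n-\vt_0|$ and $d=\oD(f_{\bar\vt_n}-f_0)$. Lemma~\ref{lem:stable} gives $\|d\|_2\ge c\delta$ for $\oD=\oA$. By \eqref{eq:approx} and Lemma~\ref{lem:env}, the same holds for $\oD=\oM$ when $h$ is below some constant $h_0$. For $h\ge h_0$, the claimed bound on $\widehat\vt_n$ is trivial because $\Theta$ is bounded.

Since $|d(y)|\le C\delta\exp(-cy^2)$, there is a constant $R$ with $\int_{-R}^Rd^2\ge c\delta^2$. Choose $\varepsilon>0$ smaller than $F_\vt(-R)$ and $1-F_\vt(R)$ for all $\vt\in\Theta$. If $K_n>\varepsilon$, the claims are again trivial. Otherwise the sample has points in both $(-\infty,-R]$ and $(R,\infty)$, so $I_n\supset[-R,R]$. The minimising property then gives
\[
c\delta^2\le\int_{I_n}d^2\le2(\Pn-P)(d1_{I_n})+2\int_{I_n}(\oA f_0-\oD f_0)\,d .
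\]
The total variation of $d1_{I_n}$ is at most $C\delta$, so the first term is at most $CK_n\delta$. The second is zero for $\oD=\oA$. For $\oD=\oM$ it is at most $Ch^2\delta$, because $\|\oA f_0-\oM f_0\|_\infty\le Ch^2$ and $\|d\|_1\le C\delta$. This proves (a).

\emph{The matrices.} Now let $\vt_0$ be interior. Taking $\vt^\circ=\vt_0$ and letting $\vt\to\vt_0$ in Lemma~\ref{lem:stable} bounds the eigenvalues of $V_{a,h}=\int(\oA\dot f)(\oA\dot f)^\top$ from below, uniformly. The other bounds follow from the matrix inequalities $V\succeq V_{a,h}$, $\mathcal I_{a,h}\succeq V_{a,h}/\|f_0\|_\infty$ and $\mathcal I\succeq V/\|f_0\|_\infty$.

\emph{Parts (b) and (c).} Let $Q_n(\vt)=\int_{I_n}(\widehat f_n-\oD f_\vt)^2$. As $I_n$ contains the data,
\begin{equation}\label{eq:grad}
-\tfrac12\nabla Q_n(\vt)=(\Pn-P)\oD\dot f_\vt+\int_{I_n}(\oA f_0-\oD f_\vt)\,\oD\dot f_\vt+P(1_{I_n^c}\oD\dot f_\vt).
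\end{equation}
The probability mass outside the sample range has mean $2/(n+1)$. Hence the last term is $O_p(1/n)$, uniformly on $\Theta$. Furthermore,
\[
\tfrac12\nabla^2Q_n(\vt)=\int_{I_n}(\oD\dot f_\vt)(\oD\dot f_\vt)^\top-\int_{I_n}(\widehat f_n-\oD f_\vt)\,\oD\ddot f_\vt .
\]
As in (a), the second integral is $O(K_n+|\vt-\vt_0|)$, with a further $O(h^2)$ when $\oD=\oM$. Almost surely, $I_n$ eventually contains any given bounded interval. By Lemma~\ref{lem:env}, uniformly on shrinking neighbourhoods of $\vt_0$, the matrix $\frac12\nabla^2Q_n$ equals $V_*+o_p(1)$, where $V_*=V$ in (b) and $V_*=V_{a_n,h_n}$ in (c).

By (a), $\bar\vt_n$ is consistent in both settings, so $\nabla Q_n(\bar\vt_n)=0$ with probability tending to one. For any $\vt_n^*\xrightarrow{p}\vt_0$, Taylor's formula gives
\begin{equation}\label{eq:lin}
\bar\vt_n-\vt_n^*=\{V_*+o_p(1)\}^{-1}\bigl\{-\tfrac12\nabla Q_n(\vt_n^*)\bigr\}.
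\end{equation}
For (c), take $\vt_n^*=\vt_0$. The middle term of \eqref{eq:grad} vanishes, which gives the expansion. If $h_n\xrightarrow{p}0$, then $V_{a_n,h_n}\xrightarrow{p}V$ and $\Gn(\oA\dot f)=\Gn\dot f+o_p(1)$, which gives the limit law.

For (b), take $\vt_n^*=\vt_0+h^2e/12$. Taylor's formula and \eqref{eq:heat} give, uniformly on $\R$,
\begin{align*}
\oA f_0&=\oM\Bigl(f_0+\frac{h^2}{24}f_0''+\frac{h^4}{1920}f_0^{(4)}\Bigr)+O(h^6),\\
\oM f_{\vt_n^*}&=\oM\Bigl(f_0+\frac{h^2}{24}f_0''+\frac{h^4}{1152}f_0^{(4)}\Bigr)+O(h^6).
\end{align*}
The difference is $-h^4\oM f_0^{(4)}/2880+O(h^6)$. The middle term of \eqref{eq:grad} is therefore $h^4\{V\zeta+o_p(1)\}$. By Lemma~\ref{lem:donsker}, the first term is $n^{-1/2}\{\Gn\dot f+o_p(1)\}$. Substitution in \eqref{eq:lin} gives the expansion. Finally, $\zeta\ne0$ because
\[
e^\top V\zeta=-\frac1{5760}\int f_0^{(4)}f_0''=\frac{\|f_0'''\|_2^2}{5760}>0 .
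\]

\emph{Part (d).} Let $s_{a,h}(y;\vt)=\dot p_j(\vt)/p_j(\vt)$ for $y\in B_j$. Integrating the bound in Lemma~\ref{lem:env} over $B_j$ shows that this function and its first two derivatives in $\vt$ are bounded by a fixed polynomial in $|y|$, uniformly over $\Theta$ and the bins. At $\vt_0$,
\[
s_{a,h}=\oS s,\qquad \nabla s_{a,h}=\oS(\ddot f/f_0)-(\oS s)(\oS s)^\top .
\]
Their integrals under $P$ are $0$ and $-\mathcal I_{a,h}$. By Lemma~\ref{lem:env}, the entries of $s$ and $\ddot f/f_0$ lie in a class $\mathcal U$ as in Lemma~\ref{lem:donsker}. Since $\widetilde\vt_n-\vt_0=O_p(n^{-1/2})$, Taylor's formula and that lemma yield
\begin{align*}
n^{-1}\sum_jn_js_j&=\Pn s_{a_n,h_n}-\mathcal I_{a_n,h_n}(\widetilde\vt_n-\vt_0)+O_p(n^{-1}),\\
n^{-1}\sum_jn_js_js_j^\top&=\mathcal I_{a_n,h_n}+O_p(n^{-1/2}).
\end{align*}
Substitution in \eqref{eq:onestep} gives the first expansion. If $h_n\xrightarrow{p}0$, then $\oS s\to s$ in $L_2(P)$, in probability. Hence $\mathcal I_{a_n,h_n}\xrightarrow{p}\mathcal I$ and $\Gn s_{a_n,h_n}=\Gn s+o_p(1)$. The limit laws follow from the central limit theorem.
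\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bins}]
In (i), sufficiency follows from Theorem~\ref{thm:main}(a). Conversely, suppose that $\widehat\vt_n$ is consistent. Evaluate \eqref{eq:grad} at $\widehat\vt_n$, multiply by $e^\top$ and use \eqref{eq:heat}. This gives
\[
\int(\oA f_0-\oM f_0)\,\oM f_0''\xrightarrow{p}0 .
\]
The integral equals $h^2\{\|f_0''\|_2^2+O(h)\}/24$, uniformly in $a$. It is therefore at least $ch^2$ when $h\le H_0$ and $H_0$ is small enough, so $h_n\xrightarrow{p}0$.

Part (ii) follows from Theorem~\ref{thm:main}(b), since $e\ne0$ and $\zeta\ne0$.

For (iii), put $v=\max(v_0,v_1)$. By \eqref{eq:crude}, the logarithms of both tail probabilities are asymptotic to $-y^2/(2v)$. Hence $\max_iY_i$ and $-\min_iY_i$, divided by $(2v\log n)^{1/2}$, tend to one in probability. It follows that $h_n^2\log n\xrightarrow{p}8v(\log2)^2$, and parts (b) and (d) of Theorem~\ref{thm:main} apply.
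\end{proof}

\section{Verification of the conditions for Beta latent distributions}
\label{app:verify}

\citet{ahmad2025} discuss the identifiability of two-component Beta mixtures when shape parameters differ by non-integers. The ordering in \eqref{eq:mix} allows a direct argument.

\begin{lemma}
Conditions B2 and B3 hold for the Beta family with $\Psi=(0,\infty)^2$. They also hold for the family \eqref{eq:mix} restricted to $(\alpha_2-\alpha_1,\beta_1-\beta_2)\notin\{(1,2),(2,1)\}$.
\end{lemma}

\begin{proof}
Condition B2 is immediate. For a single Beta distribution, B3 follows from the linear independence of $1$, $\log t$ and $\log(1-t)$.

For the mixture, put $k=\alpha_2-\alpha_1>0$ and $l=\beta_1-\beta_2>0$, and write
\[
g(t)=t^{\alpha_1-1}(1-t)^{\beta_2-1}\{c_1(1-t)^l+c_2t^k\},\qquad c_1,c_2>0 .
\]
The behaviour at the endpoints determines $\alpha_1$, $c_1$, $\beta_2$ and $c_2$. A second representation would therefore give
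\[
c_1\{(1-t)^l-(1-t)^{l^\circ}\}=c_2(t^{k^\circ}-t^k),
\]
where we may assume that $l<l^\circ$, and hence that $k^\circ<k$. The first-order terms at $0$ and at $1$ force $k^\circ=1$ and $l=1$. The second-order terms then force $k=2$ and $l^\circ=2$. This case is excluded, so the parameterisation is injective.

If a directional derivative of $g$ vanishes, then $c_1(1-t)^lq_1+c_2t^kq_2=0$. Here $q_i=\gamma_i+\dot\alpha_i\log t+\dot\beta_i\log(1-t)$, and $\gamma_i$ is the derivative of $\log c_i$. Letting $t\to0$ gives $\gamma_1=\dot\alpha_1=0$, and letting $t\to1$ gives $\gamma_2=\dot\beta_2=0$. What remains is
\[
c_1\dot\beta_1(1-t)^l\log(1-t)+c_2\dot\alpha_2\,t^k\log t=0 .
\]
The first term is analytic at $0$ and $t^k\log t$ is not, so $\dot\alpha_2=\dot\beta_1=0$. Then $\dot\pi/\pi=\gamma_2=0$, and the direction is zero.
\end{proof}

\end{document}
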